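\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
\textbf{\large STOCHASTIC APPROXIMATION WITH LOCAL PROJECTIONS:\\[6pt]
A CORRECTION AND A SHORT CONVERGENCE PROOF}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract} We revisit the theorem of Shah and Borkar that
their distributed stochastic approximation schemes converge to the equilibria
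of a projected dynamical system. As stated, the theorem is false, already in
one dimension and without noise. We prove its conclusion after changing one
stepsize and making explicit a hypothesis on the Lyapunov function that the
original argument also needs. The proof rests on one inequality for squared
distances to feasible points. The modified schemes are moreover automatically
stable.

\medskip
\noindent\textbf{Key words} stochastic approximation; gossip; local
constraints; projected dynamical systems

\section{Introduction}

In the model of distributed computation due to Tsitsiklis et al \cite{TBA},
each agent runs its own iteration and averages the result with those of its
neighbors. Averaging is fast compared to the iterations, so the agents are
driven to agree. Mathkar and Borkar \cite{MB} showed that a fast nonlinear
operation can likewise confine a stochastic approximation (SA) to a more
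general set. Shah and Borkar \cite{SB} applied this idea to an intersection
$\X$ of convex sets, each known to one agent only. In their two schemes, DSA-GD
and DSA-BDH, an auxiliary iteration estimates the projection of the current
iterate onto $\X$, and the SA step is pulled towards this estimate. Their main
result (\cite{SB}, Theorem 11) asserts that the agents converge together to the
equilibria of the projected dynamics on $\X$.\footnote{All our statements about
\cite{SB} refer to its arXiv version. We have not seen the journal text.}

That statement cannot be proved, because it is false (Example \ref{ex:false}).
The pull towards $\X$ carries the same stepsize $a_k$ as the drift, so the two
can balance at a point outside $\X$. Our remedy is to give the pull the larger
stepsize $b_k$ which the auxiliary iteration already uses. This costs no extra
computation or communication. It also shortens the analysis: when the squared
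distance estimates for the two iterations are added, the coupling terms combine
into a negative square. As a result we never need to show that the auxiliary
iteration computes a projection.

\medskip
\textbf{Relevant literature :} The closest work is \cite{SB}, from which we
take the algorithms and the assumptions. We know of no earlier correction or
alternative proof of its theorem. Bianchi and Jakubowicz \cite{BJ} obtain the
same conclusion for gradient drifts when every agent knows $\X$; the square
summability of the disagreement is a step in their proof, as in ours. Squared
distances to a feasible point, and Lemma \ref{lem:reg} below, are used for
convex problems with local constraints by Nedi\'c et al \cite{NOP}. Bianchi and
Hachem \cite{BH} prove a tracking result for monotone drifts that allows one
constraint to be handled at a time. That a penalty should dominate the drift is
a familiar principle, see e.g.\ \cite{AC}. We recognize solutions of the
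limiting dynamics by an integral inequality, an idea of B\'enilan and Br\'ezis
(see \cite{Brezis}, Chapter III). The last step of our proof is the classical
upcrossing argument for a Lyapunov criterion found in \cite{Benaim},
Proposition 6.4, and \cite{BHS}, Proposition 3.27.

\medskip
\textbf{Contributions :} We disprove Theorem 11 of \cite{SB} and give a short
proof of a corrected version for both schemes (Theorem \ref{thm:main}). The
conclusion is the same, and the statement differs in exactly two respects. One
is the stepsize just described. The other is that the values of the Lyapunov
function on the equilibria must form a set with empty interior. This is a
hypothesis of Proposition 9 of \cite{SB}, on which the argument there relies,
but is missing from the assumptions of the theorem. We show by examples that
Theorem \ref{thm:main} fails if either change is undone. The proof uses only
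textbook facts, chiefly the $L^2$ martingale convergence theorem and the
Arzel\`a--Ascoli theorem. It needs no convergence theorem for distributed
projection, no two time scale lemma and no theory of perturbed differential
inclusions, all of which are imported in \cite{SB}.

\medskip
Section 2 gives the setting and the counterexample. Section 3 proves
convergence for bounded iterates, and Section 4 shows that they are always
bounded. Section 5 identifies what the unmodified DSA-GD actually does and
examines the added hypothesis.

\subsection{Notation}

For stacked vectors $u=(u^1,\dots,u^N)$ and $v$ in $\R^{Nn}$ we put
$u\cdot v=\frac1N\sum_i(u^i)^Tv^i$ and $\|u\|^2=u\cdot u$. A point $p\in\R^n$
is identified with $\mathbf 1\otimes p=(p,\dots,p)$. This is an isometry, and
it makes subsets of $\R^n$ into subsets of $\R^{Nn}$. The orthogonal projection
of $u$ onto $\R^n$ is the average $\av{u}=\frac1N\sum_iu^i$, and
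$u^\perp=u-\av{u}$ is the disagreement. The distance from $u$ to a set $A$ is
$\dist(u,A)$. The letters $C,\kappa$ denote positive constants which may change
from line to line and, in pathwise arguments, may depend on the sample path.

We use two facts about real sequences.
\begin{itemize}
\item[(S1)] If $0\le\alpha_{k+1}\le\gamma\alpha_k+\beta_k$ with $0\le\gamma<1$,
and $\{\beta_k\}$ is bounded (resp.\ in $\ell^2$), then so is $\{\alpha_k\}$.
\item[(S2)] If $0<b_k\to0$, $\sum_kb_k=\infty$ and
$\alpha_{k+1}\le\alpha_k-\kappa b_k(\alpha_k-\eta)+o(b_k)$, then
$\limsup_k\alpha_k\le\eta$.
\end{itemize}
For (S1), iterate to get a convolution with a geometric sequence. For (S2),
note that for any $\eta'>\eta$ we eventually have
$\alpha_{k+1}-\eta'\le(1-\kappa b_k)(\alpha_k-\eta')$.

\section{Background}

\subsection{Set-up}

There are $N$ agents at the nodes of an undirected graph. Agent $i$ has a map
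$h^i:\R^n\to\R^n$ and a set $\X_i\subset\R^n$, with Euclidean projection $P^i$.
Let
\[
\X=\bigcap_i\X_i,\qquad H=\frac1N\sum_ih^i,\qquad
h(u)=\big(h^i(u^i)\big)_i,\qquad \bP(u)=\big(P^i(u^i)\big)_i .
\]
The weights $Q=[[q_{ij}]]$ are non-negative, and positive exactly on the edges.
We also write $Q$ for $Q\otimes I_n$.

\medskip
\noindent\textbf{Assumption 1 :} The $\X_i$ are compact and convex, and $\X$
contains a closed ball, with center $p_0$ and radius $\rho>0$. The matrix $Q$
is doubly stochastic, irreducible and aperiodic.

\medskip
The symmetric stochastic matrix $Q^TQ$ has its positive entries in the same
places as $Q^2$, so it too is irreducible and aperiodic. Hence there is a
$\gamma<1$ such that, for all $u$ and all $p\in\R^n$,
\begin{equation}\label{eq:Q}
\av{Qu}=\av{u},\qquad \|Qu^\perp\|\le\gamma\|u^\perp\|,\qquad
\|Qu-p\|^2\le\|u-p\|^2-(1-\gamma^2)\|u^\perp\|^2 .
\end{equation}

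\begin{lem}[cf.\ \cite{NOP}, Lemma 2]\label{lem:reg}
$\dist(w,\X)\le C\|w^\perp\|$ for all $w\in\X_1\times\dots\times\X_N$.
\end{lem}

\begin{proof}
Let $\epsilon=\max_i\|w^i-\av{w}\|\le\sqrt N\|w^\perp\|$, which we may assume
positive. For each $i$,
\[
q:=\frac{\rho\av{w}+\epsilon p_0}{\rho+\epsilon}
=\frac{\rho}{\rho+\epsilon}\,w^i+\frac{\epsilon}{\rho+\epsilon}
\Big(p_0+\frac{\rho}{\epsilon}\big(\av{w}-w^i\big)\Big)\in\X_i .
\]
So $q\in\X$, and $\|w-q\|\le\|w^\perp\|+\epsilon\|\av{w}-p_0\|/\rho
\le C\|w^\perp\|$ as the $\X_i$ are bounded.
\end{proof}

\subsection{The algorithms}

In both schemes the SA step is
\begin{equation}\label{eq:y}
y_{k+1}=Qy_k+c_k(w_k-y_k)+a_k\big(h(y_k)+M_{k+1}\big),\qquad k\ge0 .
\end{equation}
They differ in how $w_k$ is produced. Starting from $z_0=0$ and $x_{-1}=0$,
DSA-GD (gradient descent) uses
\begin{equation}\label{eq:GD}
w_k=z_k,\qquad z_{k+1}=\bP\big((1-b_k)Qz_k+b_ky_k\big),
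\end{equation}
and DSA-BDH (Boyle--Dykstra--Han) uses
\begin{equation}\label{eq:BDH}
w_k=\bP(y_k+z_k),\qquad x_k=Q(x_{k-1}+w_k)-w_k,\qquad z_{k+1}=z_k+b_kx_k .
\end{equation}
In either case $w_k^i\in\X_i$ for $k\ge1$, so $\{w_k\}$ is bounded by a
deterministic constant. \emph{The choice in \cite{SB} is $c_k=a_k$. Ours is
$c_k=b_k$.}

\medskip
\noindent\textbf{Assumption 2 :}
\begin{itemize}
\item[i)] Each $h^i$ is Lipschitz.
\item[ii)] With $\mathcal F^i_k=\sigma(y^i_\ell,M^i_\ell,\ \ell\le k)$ and a
constant $K$,
\[
\E[M^i_{k+1}\,|\,\mathcal F^i_k]=0,\qquad
\E[\|M^i_{k+1}\|^2\,|\,\mathcal F^i_k]\le K(1+\|y^i_k\|^2).
\]
\item[iii)] $a_k,b_k>0$, \ $a_k=o(b_k)$, \ $\sum_ka_k=\sum_kb_k=\infty$, \
$\sum_k(a_k^2+b_k^2)<\infty$.
\item[iv)] $\sup_k\|y_k\|<\infty$ a.s.
\end{itemize}

\subsection{Projected dynamical systems}

For $x\in\X$ let
$N_\X(x)=\{\nu\in\R^n:\nu\cdot(x-p)\ge0\ \ \forall p\in\X\}$. A solution of
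\begin{equation}\label{eq:PDS}
\dot x\in H(x)-N_\X(x)
\end{equation}
is a locally absolutely continuous $x:[0,\infty)\to\X$ satisfying
\eqref{eq:PDS} a.e. The set of equilibria is the closed set
$\Lambda=\{x\in\X:H(x)\in N_\X(x)\}$. We say that a path $\theta(\cdot)$
\emph{tracks} a differential equation or inclusion if every sequence
$s_j\to\infty$ has a subsequence along which $\theta(s_j+\cdot)$ converges to a
solution, uniformly on compact intervals.

\medskip
\noindent\textbf{Assumption 3 :} There is a continuously differentiable
$V:\R^n\to\R$ such that $V(x(t))\le V(x(0))$ for all solutions of
\eqref{eq:PDS} and all $t>0$, with strict inequality if $x(0)\notin\Lambda$.

\medskip
\noindent\textbf{Assumption 4 :} $V(\Lambda)$ has empty interior.

\medskip
Assumptions 1--3 are those of \cite{SB}, where it is asserted that they imply
$y_k\to\Lambda$ a.s.\ when $c_k=a_k$. This fails even if Assumption 4 is added.

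\begin{exa}\label{ex:false}
Take any network, $n=1$, $\X_i=[-1,0]$, $h^i\equiv1$, $M_k\equiv0$ and
$c_k=a_k\le1$. Then $\Lambda=\{0\}$, and $V(x)=-x$ satisfies Assumptions 3
and 4. Start at the equilibrium, $y_0=0$. By induction, in both schemes
$z_k=w_k=0$, all agents hold the same value $y_k\in[0,1]$, and
\[
y_{k+1}=y_k+a_k(1-y_k).
\]
Thus Assumptions 1--4 hold, but $y_k\to1$, which is not even in $\X$.
\end{exa}

The error in \cite{SB} is in the Claim within the proof of Theorem 11. There
the iterates are compared over $m$ steps with the drift-free iteration
$y\mapsto y+a_j(P_\X(y)-y)$, and the difference is treated as $o(1)$. It is in
fact of order $a_k+\dots+a_{k+m}$, and this sum must be large for the
drift-free iteration to approach $\X$. With $c_k=b_k$, the recursion in the
example becomes $y_{k+1}=(1-b_k)y_k+a_k$, and $y_k\to0$ by (S2).

\section{Convergence proof}

\begin{thm}\label{thm:main}
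Let $c_k=b_k$ and let Assumptions 1--4 hold. Then for both DSA-GD and DSA-BDH,
almost surely,
\[
y_k\to\{\mathbf 1\otimes y\,:\,y\in\Lambda\}.
\]
\end{thm}

\textit{Outline of the analysis}: We follow the squared distance of the
iterates from an arbitrary point $p\in\X$.
\begin{enumerate}
\item \textit{Consensus} : Noise and disagreement contribute only a convergent
series to this quantity.
\item \textit{Feasibility} : Away from $\X$ it loses an amount of order $b_k$
per step, while the drift adds at most $\bigO(a_k)$.
\item \textit{Convergence} : In the limit, the same inequality says that
\eqref{eq:PDS} holds.
\end{enumerate}
Below, $k$ is large enough that $b_k\le1$, and all $o(\cdot)$ and
$\bigO(\cdot)$ terms are uniform in $p\in\X$. The first lemma is common to the
two schemes.

\begin{lem}\label{lem:cons}
Almost surely, $\{y_k^\perp\}$ and $\{y_{k+1}-y_k\}$ are in $\ell^2$, and there
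are continuous functions $Y_k(p)=\|y_k-p\|^2+o(1)$ on $\X$ such that
\begin{equation}\label{eq:Y}
Y_{k+1}(p)\le Y_k(p)+2b_k(w_k-y_k)\cdot(y_k-p)+2a_kh(y_k)\cdot(y_k-p).
\end{equation}
\end{lem}

\begin{proof}
For each $i$ the series
\[
\sum_ka_kM^i_{k+1},\qquad \sum_ka_k(y^i_k)^TM^i_{k+1},\qquad
\sum_ka_k^2\|M^i_{k+1}\|^2
\]
converge a.s. Indeed, if the $k$th terms are multiplied by the indicator of
$\{\|y^i_k\|\le R\}$, the first two become $L^2$-bounded martingales for
$\{\mathcal F^i_k\}$ and the third has finite mean. By Assumption 2(iv), a.s.\
all the indicators equal one for some integer $R$. Fix such a sample path.

Then $d_k:=y_{k+1}-Qy_k$ is in $\ell^2$. Since
$\|y_{k+1}^\perp\|\le\gamma\|y_k^\perp\|+\|d_k\|$, so is $y_k^\perp$ by (S1),
and hence so are $Qy_k-y_k=(Q-I)y_k^\perp$ and $y_{k+1}-y_k$. Expanding
$\|Qy_k-p+d_k\|^2$ and using $\|Qy_k-p\|\le\|y_k-p\|$, we get
\[
\|y_{k+1}-p\|^2\le\|y_k-p\|^2
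+2\big(b_k(w_k-y_k)+a_kh(y_k)\big)\cdot(y_k-p)+\epsilon_k(p),
\]
where
$\epsilon_k(p)=2a_kM_{k+1}\cdot(y_k-p)+2d_k\cdot(Qy_k-y_k)+\|d_k\|^2$. By the
above, $\sum_k\epsilon_k(p)$ converges uniformly on $\X$. Take
$Y_k(p)=\|y_k-p\|^2+\sum_{j\ge k}\epsilon_j(p)$.
\end{proof}

The rest of the section is deterministic.

\medskip
\noindent\textit{A. Convergence of DSA-GD :} Put $D_k(p)=Y_k(p)+\|z_k-p\|^2$.
The maps $\bP$ and $Q$ are non-expansive and fix $p\in\X$, so by convexity
\[
\|z_{k+1}-p\|^2\le(1-b_k)\|z_k-p\|^2+b_k\|y_k-p\|^2 .
\]
Add this to \eqref{eq:Y}, in which $w_k=z_k$. Since
$2(z_k-y_k)\cdot(y_k-p)=\|z_k-p\|^2-\|y_k-p\|^2-\|y_k-z_k\|^2$, we obtain the
key inequality
\begin{equation}\label{eq:key}
D_{k+1}(p)\le D_k(p)-b_k\|y_k-z_k\|^2+2a_kh(y_k)\cdot(y_k-p)
\qquad\forall p\in\X .
\end{equation}

\begin{lem}\label{lem:feas}
There are $\theta_k\in\X$ with $y_k-\theta_k\to0$ and $z_k-\theta_k\to0$.
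\end{lem}

\begin{proof}
Let $\theta_k$ minimize $D_k$ over $\X$, with minimum $e_k$. By Lemmas
\ref{lem:reg} and \ref{lem:cons},
\[
\dist(z_k,\X)\le C\|z_k^\perp\|\le C\|y_k-z_k\|+o(1).
\]
Evaluating $D_k$ at the point of $\X$ nearest to $z_k$ therefore gives
$\kappa e_k\le\|y_k-z_k\|^2+o(1)$. As $a_k=o(b_k)$, \eqref{eq:key} with
$p=\theta_k$ now yields $e_{k+1}\le e_k-\kappa b_ke_k+o(b_k)$. So
$\limsup_ke_k\le0$ by (S2). The claim follows because
$e_k=\|y_k-\theta_k\|^2+\|z_k-\theta_k\|^2+o(1)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main} for DSA-GD :}
Note that $h(\theta_k)\cdot(\theta_k-p)=H(\theta_k)\cdot(\theta_k-p)$. Thus
\eqref{eq:key} and Lemma \ref{lem:feas} give, with $m=2$,
\begin{equation}\label{eq:disc}
D_k(p)=m\|\theta_k-p\|^2+o(1),\qquad
D_{k+1}(p)\le D_k(p)+2a_kH(\theta_k)\cdot(\theta_k-p)+o(a_k).
\end{equation}
Let $t_k=\frac1m\sum_{j<k}a_j$, and let $\theta:[0,\infty)\to\X$ be the
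piecewise linear path with $\theta(t_k)=\theta_k$. We have $a_k\to0$ and, by
Lemma \ref{lem:cons}, $\theta_{k+1}-\theta_k\to0$. So summing \eqref{eq:disc}
and dividing by $m$ gives, for all $s\le t$ and $p\in\X$,
\begin{equation}\label{eq:int}
\|\theta(t)-p\|^2\le\|\theta(s)-p\|^2
+2\int_s^tH(\theta(\tau))\cdot(\theta(\tau)-p)\,d\tau+\delta(s)(1+t-s),
\end{equation}
where $\delta(s)\to0$ as $s\to\infty$.

\medskip
\noindent\textit{Claim 1 : $\theta(\cdot)$ tracks \eqref{eq:PDS}.}

Taking $p=\theta(s)$ in \eqref{eq:int} gives
$\|\theta(t)-\theta(s)\|^2\le C(t-s)+2\delta(s)$ for $s\le t\le s+1$. Hence the
continuous path $\theta$ is uniformly continuous. By the Arzel\`a--Ascoli
theorem, any sequence $\theta(s_j+\cdot)$ with $s_j\to\infty$ has a locally
uniform subsequential limit $x:[0,\infty)\to\X$, and $x$ satisfies
\eqref{eq:int} with $\delta=0$.

Let $B=\max_\X\|H\|$ and $A=\max_{s\le\tau\le t}\|x(\tau)-x(s)\|$. The choice
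$p=x(s)$ gives $A^2\le2BA(t-s)$. So $x$ is $2B$-Lipschitz, and thus
differentiable a.e. At a point $s$ of differentiability, divide the inequality
for $x$ by $t-s$ and let $t\downarrow s$ to get
\[
\dot x(s)\cdot(x(s)-p)\le H(x(s))\cdot(x(s)-p)\qquad\forall p\in\X .
\]
This says that $H(x(s))-\dot x(s)\in N_\X(x(s))$, proving the claim.

\medskip
\noindent\textit{Claim 2 : $V(\theta(t))$ converges as $t\to\infty$.}

If not, Assumption 4 lets us pick $\lambda<\lambda'$ strictly between its lower
and upper limits, with $\lambda\notin V(\Lambda)$. There are then intervals
$[s_j,s_j']$, $s_j\to\infty$, on which $V(\theta(\cdot))$ goes from $\lambda$
to $\lambda'$ without falling below $\lambda$. Pass to a subsequence along
which $\theta(s_j+\cdot)$ converges to a solution $x$. Then $V(x(0))=\lambda$,
so $x(0)\notin\Lambda$, and $V(x(t))<\lambda$ for all $t>0$. Consequently, for
large $j$, $V(\theta(\cdot))<\lambda'$ on $[s_j,s_j+1]$ and
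$V(\theta(s_j+1))<\lambda$. The first fact forces $s_j'>s_j+1$, and the second
then contradicts the choice of the intervals.

\medskip
By the two claims, every limit point of $\{\theta_k\}$ is the initial point of
a solution along which $V$ is constant. It lies in $\Lambda$ by Assumption 3.
Since $\X$ is compact and $y_k-\theta_k\to0$, we conclude that
$\dist(y_k,\Lambda)\to0$. \qed

\bigskip
\noindent\textit{B. Convergence of DSA-BDH :} It suffices to find
$\theta_k\in\X$ with $y_k-\theta_k\to0$, and functions $D_k$ satisfying
\eqref{eq:disc} with $m=1$. The proof above then applies from \eqref{eq:disc}
onwards.

Averaging \eqref{eq:BDH} gives $\av{x_k}=\av{z_k}=0$. Hence
$\|x_k\|\le\gamma\|x_{k-1}\|+2\|w_k\|$, and $\{x_k\}$ is bounded. So the
increments of $z_k$ are in $\ell^2$, and by Lemma \ref{lem:cons} so are those
of $w_k$. As in \cite{SB}, we compare $x_k$ with $-w_k^\perp$. The difference
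$g_k=x_k+w_k^\perp$ satisfies $g_k=Q\big(g_{k-1}+(w_k-w_{k-1})^\perp\big)$, so
it is in $\ell^2$ by (S1).

Let $\nu_k=y_k+z_k-w_k$. By the projection inequality,
$(\nu_k^i)^T(w_k^i-q)\ge0$ for all $q\in\X_i$. Let $q$ range over the largest
ball in $\X$ centered at $p$, and average over $i$, to get
\[
\nu_k\cdot(w_k-p)\ge r(p)\|\nu_k\|,\qquad
r(p):=N^{-1/2}\,\dist(p,\R^n\setminus\X).
\]
Since $\av{z_k}=0$, we have $z_k\cdot x_k=z_k\cdot g_k-z_k\cdot(w_k-p)$.
Writing $z_k=\nu_k+w_k-y_k$ in the last term,
\begin{equation}\label{eq:z}
\|z_{k+1}\|^2\le\|z_k\|^2-2b_kr(p)\|\nu_k\|-2b_k(w_k-y_k)\cdot(w_k-p)
+\epsilon_k',
\end{equation}
where $\epsilon_k'=2b_kz_k\cdot g_k+b_k^2\|x_k\|^2$. As
$\nu_k=z_k+\bigO(1)$ and $g_k\to0$, the choice $p=p_0$ gives
$\|z_{k+1}\|^2\le\|z_k\|^2-b_k(r(p_0)\|z_k\|-C)$ for large $k$. Thus $\|z_k\|$,
whose increments are bounded, cannot increase when it exceeds $C/r(p_0)$. So
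$\{z_k\}$ and $\{\nu_k\}$ are bounded, and $\sum_k|\epsilon_k'|<\infty$.

Put $D_k(p)=Y_k(p)+\|z_k\|^2+\sum_{j\ge k}\epsilon_j'$. Adding \eqref{eq:Y} and
\eqref{eq:z} gives the analog of \eqref{eq:key}:
\begin{equation}\label{eq:key2}
D_{k+1}(p)\le D_k(p)-2b_k\big(\|y_k-w_k\|^2+r(p)\|\nu_k\|\big)
+2a_kh(y_k)\cdot(y_k-p).
\end{equation}
Fix $\eta\in(0,1)$ and let $e_k$ be the minimum of $D_k$ over
$(1-\eta)\X+\eta p_0$. On this set $r\ge\eta\rho/\sqrt N$, and every point of
$\X$ is within $\eta\Delta$ of it, where $\Delta$ is the diameter of $\X$. Also
$\dist(y_k,\X)\le C\|y_k-w_k\|+o(1)$ by Lemmas \ref{lem:reg} and
\ref{lem:cons}, and $\|z_k\|\le\|\nu_k\|+\|y_k-w_k\|$. Hence
\[
e_k\le C\big(\|y_k-w_k\|^2+\|\nu_k\|\big)+2\eta^2\Delta^2+o(1).
\]
Now \eqref{eq:key2} gives
$e_{k+1}\le e_k-\kappa b_k(e_k-2\eta^2\Delta^2)+o(b_k)$, with $\kappa$
depending on $\eta$, so $\limsup_ke_k\le2\eta^2\Delta^2$. But
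$e_k\ge\dist(y_k,\X)^2+\|z_k\|^2+o(1)$ and $\eta$ is arbitrary. Therefore
$\dist(y_k,\X)\to0$ and $z_k\to0$. With $\theta_k$ the point of $\X$ nearest to
$y_k$, \eqref{eq:key2} yields \eqref{eq:disc} with $m=1$. This completes the
proof of Theorem \ref{thm:main}. \qed

\begin{rem}
Consensus, feasibility and Claim 1 use only Assumptions 1 and 2. The extra
condition on the ratios $b_k/b_{k+1}$ which \cite{SB} imposes for DSA-BDH is
not needed.
\end{rem}

\section{Stability}

In \cite{SB}, Assumption 2(iv) is verified under a further hypothesis on a
scaling limit of the drift. For $c_k=b_k$ no such hypothesis is required.

\begin{thm}
Let $c_k=b_k$ and $\E\|y_0\|^2<\infty$. Then for both schemes, Assumptions 1
and 2(i)--(iii) imply Assumption 2(iv).
\end{thm}

\begin{proof}
The map $Q-b_kI$ multiplies $\av{u}$ by $1-b_k$ and has norm at most
$\gamma+b_k$ on the disagreements. So its norm is $1-b_k$ for large $k$. The
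numbers $\mu_k=(\E\|y_k\|^2)^{1/2}$ are finite by induction, and Minkowski's
inequality in \eqref{eq:y} gives, for large $k$,
\[
\mu_{k+1}\le(1-b_k)\mu_k+Cb_k+Ca_k(1+\mu_k)\le(1-b_k/2)\mu_k+2Cb_k .
\]
By (S2) they are bounded. Hence $\E\sum_k\|y_{k+1}-Qy_k\|^2<\infty$, so that
$y_k^\perp\to0$ a.s.\ by (S1). Also each $\sum_ka_kM^i_{k+1}$ is an
$L^2$-bounded martingale. Thus, a.s.,
$v_k:=\av{y_k}+\sum_{j\ge k}a_j\av{M_{j+1}}$ is well defined, and
\begin{equation}\label{eq:v}
y_k-v_k\to0,\qquad v_{k+1}=v_k+c_k\av{w_k-y_k}+a_k\av{h(y_k)} .
\end{equation}
As $h$ is Lipschitz and $a_k=o(b_k)$, this gives
$\|v_{k+1}\|\le(1-b_k/2)\|v_k\|+Cb_k$ for large $k$. By (S2), $\{v_k\}$ is
bounded, and so is $\{y_k\}$.
\end{proof}

\section{Role of the two changes}

Nothing in this section is used in the proofs above.

\medskip
\noindent\textit{A. The original stepsize :} Example \ref{ex:false} is typical.
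The unmodified DSA-GD follows a penalized equation instead of \eqref{eq:PDS},
and it fails to converge to $\Lambda$ whenever $H$ has no zero in $\X$.

\begin{prop}
Consider DSA-GD with $c_k=a_k$, under Assumptions 1 and 2. Almost surely,
$y_k^\perp\to0$, and the linear interpolation of $\av{y_k}$ at the times
$\sum_{j<k}a_j$ tracks
\begin{equation}\label{eq:pen}
\dot x=H(x)+P_\X(x)-x ,
\end{equation}
where $P_\X$ is the projection onto $\X$. On almost every sample path with
$y_k\to\Lambda$, all limit points of $\{y_k\}$ are zeros of $H$.
\end{prop}

\begin{proof}
As in Lemma \ref{lem:cons}, the noise series converge and $y_k^\perp\to0$, so
\eqref{eq:v} holds. Let $p_k=P_\X(v_k)$. Then
$p_{k+1}-p_k=\bigO(a_k)=o(b_k)$, and by Lemma \ref{lem:reg},
\[
\|y_k-p_k\|=\dist(y_k,\X)+o(1)\le\|y_k-Qz_k\|+C\|z_k^\perp\|+o(1).
\]
All terms here are bounded, so \eqref{eq:GD} and \eqref{eq:Q} give
\begin{align*}
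\|z_{k+1}-p_k\|^2
&\le(1-b_k)\|Qz_k-p_k\|^2+b_k\|y_k-p_k\|^2-b_k(1-b_k)\|y_k-Qz_k\|^2\\
&\le(1-b_k)\|z_k-p_k\|^2-(1-b_k)(1-\gamma^2)\|z_k^\perp\|^2
+Cb_k\|z_k^\perp\|+o(b_k).
\end{align*}
The two terms in $z_k^\perp$ add up to at most $\bigO(b_k^2)$. Hence
$\|z_{k+1}-p_{k+1}\|^2\le(1-b_k)\|z_k-p_k\|^2+o(b_k)$, and $z_k-p_k\to0$ by
(S2). Now \eqref{eq:v} reads
\[
v_{k+1}=v_k+a_k\big(H(v_k)+P_\X(v_k)-v_k+o(1)\big).
\]
The interpolation of $\{v_k\}$ is thus bounded and Lipschitz, and limits of its
shifts satisfy the integral form of \eqref{eq:pen}. This proves tracking. If
$y_k\to\Lambda$, any limit point is $x(0)$ for a solution $x$ of
\eqref{eq:pen} lying in $\Lambda\subset\X$. Then
$\dot x(0)=H(x(0))\in N_\X(x(0))$, so
$\|H(x(0))\|^2=\lim_{t\downarrow0}H(x(0))\cdot(x(t)-x(0))/t\le0$.
\end{proof}

\noindent\textit{B. Assumption 4 :} The next example adapts the familiar flow
on a circle with an arc of equilibria. It shows that Assumptions 1--3 alone
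suffice neither for DSA-BDH, whatever $c_k$ is, nor for the classical SA with
exact projections. We do not claim a corresponding example for DSA-GD.

\begin{exa}
Let $N=1$ and let $\X$ be the unit ball of $\R^3$. For
$\xi=(\xi_1,\xi_2,\xi_3)\in\X$ put
\[
\omega(\xi)=\xi_2^++|\xi_3|^{3/2},\qquad
H(\xi)=\big(-\omega(\xi)\xi_2,\ \omega(\xi)\xi_1,\ -\xi_3\big),
\]
and extend $H$ to $\R^3$ as $H\circ P_\X$. Since $\xi\cdot H(\xi)\le0$ on $\X$,
\eqref{eq:PDS} reduces to $\dot\xi=H(\xi)$, and
$\Lambda=\{\xi\in\X:\xi_2\le0,\ \xi_3=0\}$. Assumption 3 holds with
$V=\xi_1+|\xi_3|^{3/2}$, because
$\dot V=-(\xi_2^+)^2-(\xi_2+\frac32)|\xi_3|^{3/2}$ is negative on
$\X\setminus\Lambda$.

Take $a_k=(k+k_0)^{-4/7}$ and $b_k=(k+k_0)^{-5/9}$, with $k_0$ so large that
$\sum_ka_k^2\le\frac14$. Let $y_0=(\frac12,0,0)$ and $M_k=(0,0,\pm\frac12)$
with independent fair signs. Write $y_k=(\zeta_k,u_k)\in\mathbb C\times\R$. In
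DSA-BDH we have $x_k=z_k=0$. So as long as $y_k\in\X$, we have $w_k=y_k$ and
\[
\zeta_{k+1}=\big(1+\mathrm{i}\,a_k\omega(y_k)\big)\zeta_k,\qquad
u_{k+1}=(1-a_k)u_k\pm a_k/2 .
\]
As $\omega\le2$ on $\X$, induction gives $\frac14\le|\zeta_k|^2\le\frac e4$ and
$|u_k|\le\frac12$, and the iterates never leave $\X$.

The variance of $u_k$ satisfies $\sigma_{k+1}^2=(1-a_k)^2\sigma_k^2+a_k^2/4$,
whence $\sigma_k^2\ge a_0a_k/4$ for $k\ge1$ by induction. Since $u_k$ is a
weighted sum of independent signs, $\E u_k^4\le3\sigma_k^4$, and the
Paley--Zygmund inequality gives $\Pr(u_k^2\ge a_0a_k/8)\ge\frac1{12}$. Suppose
that $S=\sum_ka_k|u_k|^{3/2}$ were a.s.\ finite. Choosing $R$ with
$\Pr(S>R)\le\frac1{24}$, we would get
\[
R\ge\E\big[S\,1_{\{S\le R\}}\big]\ge\frac1{24}\sum_{k\ge1}a_k(a_0a_k/8)^{3/4}
=\infty .
\]
So $S=\infty$ with positive probability. On this event the argument of
$\zeta_k$ increases to infinity in steps $\arctan(a_k\omega(y_k))\to0$. Then
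$\limsup_k\operatorname{Im}\zeta_k\ge\frac12$, and $y_k$ does not converge to
$\Lambda$.
\end{exa}

\end{document}
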